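# An elementary stability proof for switched position-force tracking in one degree of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short, self-contained proof of the stability criterion of Heck, Saccon, van de Wouw and Nijmeijer for a 1-DOF manipulator that alternates between motion control and force control. The tracking error is an oscillator with two modes, each with positive stiffness and damping, and the contact mode is the stiffer one. Both cases of the criterion are shown to provide a curve in the phase plane that a motion released from rest cannot cross. An energy inequality and a momentum balance then give exponential stability under arbitrary switching, and hence input-to-state stability. The criterion is also necessary for stability of the unperturbed error dynamics for all admissible references. One formula of the original statement, for critically damped free motion, lacks an exponent. We prove the corrected statement and show by an example that the correction is needed.

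## 1 Introduction

A manipulator that makes and breaks contact with a stiff environment can bounce with growing amplitude, even if it is stable in free motion and in contact separately. Heck et al. [1] gave explicit conditions on the gains of a switched motion-force controller that exclude this for time-varying references. Their main result has two parts. Theorem 1 of [1] gives conditions for global uniform asymptotic stability (GUAS) of a worst-case conewise linear system. Lemma 2 and Theorem 2 of [1] pass from there to global uniform exponential stability (GUES) and input-to-state stability (ISS) of the tracking error. Throughout, we refer to the arXiv text of [1].

The proof in [1] excludes sliding modes, extends a theorem of Biemond et al. [2] to discontinuous vector fields, and computes a return map in three Jordan forms. It then compares every solution with the worst-case solution at equal *times*, and invokes a theorem that turns asymptotic into exponential stability. The equal-time comparison does not hold in general (see Section 4), so a complete proof has to replace it.

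The theory of planar switched systems offers replacements. Necessary and sufficient conditions for stability under arbitrary switching were obtained by, among others, Filippov [3], Pyatnitskiy and Rapoport [4], Boscain [5], and Margaliot and Langholz [6]. The most compact treatment of two modes that we know is that of Balde, Boscain and Mason [7]. It uses normal forms, four cases and the Shorten–Narendra theorem on quadratic Lyapunov functions, and it refers to earlier papers for the fact that the worst trajectory decides stability. More recently, Shevchenko and Liu [8] cut the plane along rays and analyzed a weighted graph, and Bochi and Morris [9] reduced the problem to periodic switching through a Poincaré–Bendixson theorem. These works cover more general systems than ours. Our proof exploits the oscillator structure and needs none of their results.

The closest ideas come from the classical literature on absolute stability of second-order systems, surveyed in [10]. Bounding the ratio of successive amplitudes is a method of that literature, associated in particular with Aleksandrov and Zhermolenko. Bounding a trajectory by a phase curve of a comparison system is the method of Leonov [11], and it also underlies the worst trajectory of [5,7]. Our Lemma 1 is an instance of these two ideas. The last step of Lemma 2 is the standard integral test for exponential stability [12, Chapter 6], which we reprove.

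The contribution of this paper is a simplification in three steps. First, by linearity, only motions released from rest have to be estimated. The comparison curve therefore need not surround the origin, and no Lyapunov function is required. Secondly, a visible eigenvector can then serve as a comparison curve itself, so one argument covers the oscillatory and the non-oscillatory case. Thirdly, a momentum balance bounds the integral of the error over a swing, however long the swing lasts, and this gives the exponential rate. Only basic facts about ordinary differential equations are used.

Section 2 recalls the model, and Section 3 proves the stability results. Section 4 contains two examples, and Section 5 concludes. The closed-form constants are evaluated in Appendix A.

## 2 System modeling

The manipulator of [1] has position $x$, mass $M$ and viscous friction $b$. For $x>0$ it is in contact with a wall of stiffness $k_e$ and damping $b_e$. The controller has position and velocity gains $k_p,k_d$ in free motion, and force and damping gains $k_f,b_f$ in contact. The desired motion and force are encoded in one reference $x_d(t)$.

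**Assumption 1.** *The reference $x_d$ is bounded and continuously differentiable, with a bounded, piecewise continuous second derivative.*

The tracking error $z=[y,v]^T:=[x_d-x,\ \dot x_d-\dot x]^T$ obeys

$$
\Sigma^p:\quad \dot z=A_iz+Nw_i(t),\qquad A_i=\begin{bmatrix}0&1\\-K_i&-B_i\end{bmatrix},\quad N=\begin{bmatrix}0\\1\end{bmatrix},\tag{1}
$$

where $i=1$ if $x_d(t)-y\le0$ and $i=2$ otherwise. The coefficients are

$$
K_1=\frac{k_p}{M},\quad B_1=\frac{k_d+b}{M},\quad K_2=\frac{(1+k_f)k_e}{M},\quad B_2=\frac{(1+k_f)b_e+b_f+b}{M}.
$$

We always assume $K_i,B_i>0$. The perturbations $w_i$ come from the reference and from parameter errors, and are treated as arbitrary bounded measurable inputs. System (1) with $w_1=w_2=0$ is denoted by $\Sigma^u$.

Solutions are locally absolutely continuous and satisfy their equation almost everywhere. On switching lines we allow convex combinations of the two right-hand sides, so sliding motions are included. Every solution thus satisfies

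$$
\dot y=v,\qquad \dot v=-K(t)y-B(t)v+w(t),\tag{2}
$$

where $(K,B,w)=(1-\sigma)(K_1,B_1,w_1)+\sigma(K_2,B_2,w_2)$ for a measurable function $\sigma:\mathbb R\to[0,1]$. Any such function is called a *switching signal*. For a fixed signal, (2) is linear, and $\Phi(t,s)$ denotes its transition matrix. We use the norm $\|z\|=|y|+|v|$ and the induced matrix norm.

## 3 Stability analysis

Let $\Delta K:=K_1-K_2$ and $\Delta B:=B_1-B_2$. For $\Delta K<0$, the worst-case system of [1] is

$$
\Sigma^w:\quad \dot z=A_iz\ \text{ for } z\in\mathcal S_i,\qquad \mathcal S_1=\{z: v(\Delta K\,y+\Delta B\,v)\le0\},\quad \mathcal S_2=\mathbb R^2\setminus\mathcal S_1.\tag{3}
$$

Write $a_i(y,v):=-K_iy-B_iv$ for the acceleration in mode $i$, and $a:=\max(a_1,a_2)$. Since $a_2-a_1=\Delta K\,y+\Delta B\,v$, we have

$$
z\in\overline{\mathcal S}_i\iff a_i(y,v)=a(y,v),\qquad\text{for } v>0.\tag{4}
$$

**Definition 1** ([1,2]). A real eigenvector of $A_i$ is **visible** if it belongs to the closure $\overline{\mathcal S}_i$.

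**Definition 2.** A **stopping curve** with end point $r\ge0$ is a continuous function $h:[-1,r]\to[0,\infty)$, continuously differentiable on $(-1,r)$, such that

$$
h(y)h'(y)=a(y,h(y))\ \text{ on }(-1,r),\qquad h(r)=0.\tag{5}
$$

Thus $h(y)$ is the speed at position $y$ of a motion that always takes the larger acceleration and stops at $r$. The first lemma compares this motion with an arbitrary one at equal *positions*.

**Lemma 1.** *Let $h$ be a stopping curve with end point $r$. For any switching signal, consider the solution of (2) with $w=0$ and $z(0)=[-1,0]^T$. Let $t_1$ be the first positive zero of $v$, with $t_1=\infty$ if there is none. Then*

$$
-1<y<r\quad\text{and}\quad 0<v\le h(y)\qquad\text{on }(0,t_1).
$$

*If $t_1<\infty$, then $0\le y(t_1)\le r$.*

**Proof.** By (2), $v$ is strictly increasing near any instant at which $v=0$ and $y<0$. Hence $t_1>0$, $v>0$ on $(0,t_1)$, and $y(t_1)\ge0$ if $t_1$ is finite.

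As long as $t<t_1$ and $y<r$, put $E:=\frac12(v^2-h(y)^2)$. From (5) and $a(y,h)\ge-Ky-Bh$,

$$
\dot E=v\big(-Ky-Bv-a(y,h)\big)\le-Bv\,(v-h).
$$

So $E$ is nonincreasing on every interval on which it is positive. Since $E(0)\le0$, it never becomes positive, that is, $v\le h(y)$. Finally, $y$ cannot reach $r$ before $t_1$, since this would give $0<v\le h(r)=0$. ∎

We call the motion on $[0,t_1)$ a *swing*. The second lemma sums over successive swings.

**Lemma 2.** *If there is a stopping curve with end point $r<1$, then there are $c,\alpha>0$ such that, for every switching signal,*

$$
\|\Phi(t,s)\|\le c\,e^{-\alpha(t-s)},\qquad t\ge s.\tag{6}
$$

**Proof.** Let $H:=\max h$, $\underline K:=\min(K_1,K_2)$ and $\overline B:=\max(B_1,B_2)$. On the swing of Lemma 1 we have $|y|\le1$, $0\le v\le H$ and $\int v\,dt\le2$. On any subinterval $[t',t'']$ where $y$ keeps its sign, integration of (2) gives

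$$
\underline K\int_{t'}^{t''}|y|\,dt\le\Big|\int_{t'}^{t''}Ky\,dt\Big|=\Big|v(t'')-v(t')+\int_{t'}^{t''}Bv\,dt\Big|\le H+2\overline B .
$$

As $y$ is increasing, it changes sign at most once. Hence both $\sup\|z\|$ and $\int\|z\|\,dt$ over the swing are at most a constant $C_0$ that does not depend on the signal.

If the swing ends, the motion is again at rest, at distance at most $r$ from the origin. By linearity and a time shift, the same bounds hold for the next swing with a factor $r$, for the one after it with a factor $r^2$, and so on. The swings cannot accumulate at a finite time, because the nonzero solution $z$ would vanish there. Therefore

$$
\sup_{t\ge0}\|z(t)\|\le\frac{C_0}{1-r},\qquad\int_0^\infty\|z(t)\|\,dt\le\frac{C_0}{1-r}.\tag{7}
$$

Put $\zeta:=[-1,0]^T$ and fix a small $\delta>0$, so that $\zeta$ and $e^{A_1\delta}\zeta$ form a basis. A solution starting at $e^{A_1\delta}\zeta$ is the tail of one that starts at $\zeta$ and first spends time $\delta$ in mode 1. So (7) holds for both basis vectors and every signal. By linearity and a time shift, there is a $C$ such that, for every signal and all $t\ge s$,

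$$
\|\Phi(t,s)\|\le C,\qquad\int_s^\infty\|\Phi(u,s)\|\,du\le C.
$$

It follows that

$$
(t-s)\|\Phi(t,s)\|\le\int_s^t\|\Phi(t,u)\|\,\|\Phi(u,s)\|\,du\le C^2 .
$$

The transition matrix over any interval of length $2C^2$ thus has norm at most $\frac12$. This gives (6) with $c=2C$ and $\alpha=(\ln2)/(2C^2)$. ∎

It remains to recognize a stopping curve in each condition of [1]. To state these conditions, let

$$
L:=\sqrt{(\Delta K)^2+(\Delta B)^2},\qquad Q_i:=B_i\Delta K-2K_i\Delta B,\qquad m_i(\lambda):=\frac{\lambda\Delta K+K_i\Delta B}{K_iL}.
$$

When the eigenvalues of $A_i$ are real, denote them by $\lambda_{ai}\le\lambda_{bi}<0$.

**Theorem 1.** *Let $K_i,B_i>0$ and $\Delta K<0$. The origin of $\Sigma^w$ is GUAS if and only if condition i or condition ii below holds. In that case, (6) holds for every switching signal.*

***i.*** *There is a visible eigenvector. Equivalently, (a) or (b) holds:*

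- *(a) $B_1^2\ge4K_1$, $\Delta B<0$ and $\dfrac{\Delta K}{\Delta B}\le\dfrac{2K_1}{B_1-\sqrt{B_1^2-4K_1}}$;*
- *(b) $B_2^2\ge4K_2$, and either $\Delta B\ge0$, or $\Delta B<0$ and $\dfrac{\Delta K}{\Delta B}\ge\dfrac{2K_2}{B_2+\sqrt{B_2^2-4K_2}}$.*

***ii.*** *There is no visible eigenvector and $\Lambda_1\Lambda_2<1$, with $\Lambda_i$ defined as follows.*

*1) If $B_i^2<4K_i$, let $\omega_i:=\frac12\sqrt{4K_i-B_i^2}$, and let $\varphi_i\in(0,\pi)$ satisfy $\cot\varphi_i=-(-1)^iQ_i/(2\omega_i\Delta K)$. Then*

$$
\Lambda_i=\left(\frac{2K_iL}{\sqrt{Q_i^2+4\omega_i^2(\Delta K)^2}}\right)^{(-1)^i}e^{-B_i\varphi_i/(2\omega_i)}.\tag{8}
$$

*2) If $B_i^2=4K_i$, then*

$$
\Lambda_i=\left(\left|\frac{B_iL}{2\Delta K-B_i\Delta B}\right|\exp\frac{2\Delta K}{2\Delta K-B_i\Delta B}\right)^{(-1)^i}.\tag{9}
$$

*3) If $B_i^2>4K_i$, then*

$$
\Lambda_i=\left(\frac{|m_i(\lambda_{bi})|^{\lambda_{ai}}}{|m_i(\lambda_{ai})|^{\lambda_{bi}}}\right)^{(-1)^i/(\lambda_{bi}-\lambda_{ai})}.\tag{10}
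$$

**Proof.** The real eigenvectors of $A_i$ are the nonzero multiples of $[1,\lambda]^T$, where $\lambda^2+B_i\lambda+K_i=0$ and hence $\lambda<0$.

*i.* Suppose such a vector is visible, and put $h(y):=\lambda y$ on $[-1,0]$. By (4),

$$
hh'=\lambda^2y=a_i(y,h)=a(y,h).
$$

So $h$ is a stopping curve with $r=0$. Lemma 2 gives (6), and GUAS follows because every solution of $\Sigma^w$ solves (2) with $w=0$.

For the explicit form, note that $[1,\lambda]^T$ lies in $\overline{\mathcal S}_1$ exactly when $\Delta K+\lambda\Delta B\ge0$. This means $\Delta B<0$ and $\Delta K/\Delta B\le-\lambda$. Likewise, it lies in $\overline{\mathcal S}_2$ exactly when $\Delta B\ge0$ or $\Delta K/\Delta B\ge-\lambda$. The most favorable eigenvalues are $\lambda_{a1}$ and $\lambda_{b2}$, respectively. With $\lambda_{ai}\lambda_{bi}=K_i$, they give (a) and (b).

*ii.* Suppose no eigenvector is visible. For $v>0$, put $p:=y/v$ and $p_*:=-\Delta B/\Delta K$. In this half-plane, $\overline{\mathcal S}_1$ is given by $p\ge p_*$ and $\overline{\mathcal S}_2$ by $p\le p_*$. In mode $i$,

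$$
\dot p=q_i(p):=1+B_ip+K_ip^2,
$$

and $q_i(p)=0$ exactly when $[p,1]^T$ is an eigenvector of $A_i$. Hence $q_1>0$ on $[p_*,\infty)$ and $q_2>0$ on $(-\infty,p_*]$.

Start at $\rho:=[\Delta B,-\Delta K]^T/L$, where $p=p_*$. Follow mode 1 forward and mode 2 backward in time. Since the $q_i$ grow quadratically, $p$ tends monotonically to $+\infty$ at a finite time $\tau_1>0$, and to $-\infty$ at a finite time $\tau_2<0$. So the two arcs stay in their own regions until they meet the positive and the negative $y$-axis, respectively. Solving the two constant-coefficient equations (Appendix A) gives the end points

$$
e^{A_1\tau_1}\rho=[\Lambda_1,\,0]^T,\qquad e^{A_2\tau_2}\rho=[-1/\Lambda_2,\,0]^T.\tag{11}
$$

Join the arcs and multiply by $\Lambda_2$. The result is a solution of $\Sigma^w$ from $[-1,0]^T$ to $[r,0]^T$, where $r:=\Lambda_1\Lambda_2$. In between, $\dot y=v>0$, so the arc is a graph $v=h(y)$. By (4), $hh'=\dot v=a(y,h)$, and $h'$ is continuous because $a$ is. Thus $h$ is a stopping curve.

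If $r<1$, Lemma 2 gives (6) and GUAS. If $r\ge1$, continue the arc by its multiples by $-r,\ r^2,\ -r^3,\dots$ This spiral solves $\Sigma^w$ and does not tend to the origin. ∎

In mechanical terms, both conditions say that each swing multiplies the amplitude by at most some $r<1$. The factor is $r=0$ in case i and $r=\Lambda_1\Lambda_2$ in case ii.

Apart from notation, the conditions differ from those printed in [1] in two places. The inequalities in (a) and (b) include equality, as Definition 1 requires. In (9), the exponent $(-1)^i$ also acts on the first factor, whereas formula (12) of [1] applies it only to the exponential. This matters only when $B_1^2=4K_1$.

We now return to the tracking error.

**Theorem 2.** *Let $K_i,B_i>0$ and $\Delta K<0$. The following statements are equivalent.*

*(A) The origin of $\Sigma^w$ is GUAS, that is, condition i or ii of Theorem 1 holds.*

*(B) $\Sigma^p$ is ISS with an exponential rate, uniformly in the reference. That is, there are $c,\alpha>0$ such that, for every $x_d$ satisfying Assumption 1 and all bounded measurable $w_1,w_2$, every solution satisfies*

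$$
\|z(t)\|\le c\,e^{-\alpha(t-t_0)}\|z(t_0)\|+\frac c\alpha\,\sup_{t_0\le s\le t}\max_i|w_i(s)|,\qquad t\ge t_0.\tag{12}
$$

*(C) For every $x_d$ satisfying Assumption 1, the origin of $\Sigma^u$ is GUES.*

**Proof.** (A) ⇒ (B). A solution of $\Sigma^p$ solves (2) for some signal, so

$$
z(t)=\Phi(t,t_0)z(t_0)+\int_{t_0}^t\Phi(t,s)Nw(s)\,ds .
$$

Inserting (6) gives (12). This step is the same as in [1].

(B) ⇒ (C). Take $w_1=w_2=0$.

(C) ⇒ (A). Suppose (A) fails. The proof of Theorem 1 then gives a spiral with $r\ge1$, and a multiple of it passes through every nonzero point. Follow the spiral from $[-1,0]^T$. Whenever $\|z\|$ reaches 2, use mode 1 until $\|z\|=1$, and then follow the spiral through the point reached. Since $A_1$ is Hurwitz, this motion is well defined and bounded. It does not tend to zero. Its speed is bounded, so it switches finitely often in bounded time.

Choose a $C^2$ function $\eta$, bounded together with $\dot\eta$ and $\ddot\eta$, that is negative inside the mode 1 intervals and positive inside the mode 2 intervals. A small multiple of $\pm(t-t')^3(t''-t)^3$ on each interval $[t',t'']$ will do. Then $x_d:=y+\eta$ satisfies Assumption 1, and $z$ solves $\Sigma^u$ for this reference. So (C) fails. ∎

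The implication (A) ⇒ (C) is Lemma 2 of [1], and (C) ⇒ (B) is Theorem 2 of [1]. Here the constants in (C) are even allowed to depend on $x_d$.

The implication (C) ⇒ (B) also holds without the assumption $\Delta K<0$. If $K_1>K_2$, exchange the labels, since the proofs do not depend on which mode represents contact. If $K_1=K_2$, the swing of the less damped mode is a stopping curve. Its end point satisfies $r<1$ because $v^2+K_1y^2$ decreases, so Lemma 2 gives (6) and hence (B).

## 4 Two examples

The first example shows why motions are compared at equal positions. Take $K_1=4$, $K_2=6$, $B_1=B_2=5$ and $z_0=[1,-2]^T$. This is an eigenvector of $A_2$ inside $\mathcal S_2$, so the solution of $\Sigma^w$ is $e^{-2t}z_0$. For $x_d\equiv0$, the solution of $\Sigma^u$ stays in mode 1 and equals

$$
\tfrac23e^{-t}[1,-1]^T+\tfrac13e^{-4t}[1,-4]^T .
$$

For large $t$ it exceeds the worst-case solution in any norm, contrary to Lemma 1 of [1]. Stability is not affected, since $h(y)=-2y$ is a stopping curve with $r=0$.

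The second example concerns (9). Take $K_1=0.01$, $K_2=1$ and $B_1=B_2=0.2$. No eigenvector is visible, $\rho=[0,1]^T$, and (8) gives $\Lambda_2\approx0.845$. From $\rho$, mode 1 gives $y(t)=te^{-t/10}$, which comes to rest at $y=10/e$. Hence $\Lambda_1=10/e$, in agreement with (9). So $\Lambda_1\Lambda_2\approx3.11$, and $\Sigma^w$ is unstable. The formula printed in [1] gives $\Lambda_1=1/(10e)$ and would certify stability.

## 5 Conclusion

For positive stiffness and damping and a stiffer contact mode, the conditions of [1], with the exponent restored in (9), characterize stability of the tracking error dynamics over all admissible references. Each condition supplies a stopping curve with end point less than one. Lemma 1 turns this curve into a contraction of successive amplitudes, and Lemma 2 turns the contraction into an exponential bound for every switching signal. GUAS of the worst-case system, GUES of the unperturbed error and ISS of the perturbed error all follow from that bound.

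## References

[1] D.J.F. Heck, A. Saccon, N. van de Wouw and H. Nijmeijer. Switching control for tracking of a hybrid position-force trajectory. arXiv:1503.00603, 2015.

[2] J.J.B. Biemond, N. van de Wouw and H. Nijmeijer. Nonsmooth bifurcations of equilibria in planar continuous systems. *Nonlinear Analysis: Hybrid Systems*, 4:451–474, 2010.

[3] A.F. Filippov. Stability conditions in homogeneous systems with arbitrary regime switching. *Automation and Remote Control*, 41:1078–1085, 1980.

[4] E.S. Pyatnitskiy and L.B. Rapoport. Criteria of asymptotic stability of differential inclusions and periodic motions of time-varying nonlinear control systems. *IEEE Transactions on Circuits and Systems I*, 43:219–229, 1996.

[5] U. Boscain. Stability of planar switched systems: the linear single input case. *SIAM Journal on Control and Optimization*, 41:89–112, 2002.

[6] M. Margaliot and G. Langholz. Necessary and sufficient conditions for absolute stability: the case of second-order systems. *IEEE Transactions on Circuits and Systems I*, 50:227–234, 2003.

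[7] M. Balde, U. Boscain and P. Mason. A note on stability conditions for planar switched systems. arXiv:0809.3768, 2008.

[8] I.O. Shevchenko and X. Liu. Stability and bifurcations of planar switched linear and homogeneous systems. arXiv:2607.12189, 2026.

[9] J. Bochi and I.D. Morris. A Poincaré–Bendixson theorem for Bebutov shifts and applications to switched systems. arXiv:2601.05863, 2026.

[10] V.V. Aleksandrov and O.I. Morozova. Necessary and sufficient conditions for absolute stability of second-order systems (in Russian). *Avtomatika i Telemekhanika*, no. 8:161–164, 1985.

[11] G.A. Leonov. Necessary and sufficient conditions for the absolute stability of two-dimensional time-varying systems. *Avtomatika i Telemekhanika*, no. 7:43–53, 2005. English translation in *Automation and Remote Control*, 66(7), 2005.

[12] W.J. Rugh. *Linear System Theory*, second edition. Prentice Hall, 1996.

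## Appendix A: Evaluation of the end points

We verify (11). Fix $i$ and omit it as a subscript. Write $[y(t),v(t)]^T=e^{At}\rho$ and $\xi:=y(\tau)\ne0$. The sign of $\xi$ is already known, so the claim is that $\Lambda=(1/|\xi|)^{(-1)^i}$.

For a real or complex eigenvalue $\lambda$ of $A$, the relation $\lambda^2+B\lambda+K=0$ gives $\frac{d}{dt}(y-\lambda v/K)=\lambda(y-\lambda v/K)$. Since $v(\tau)=0$,

$$
y(t)-\frac{\lambda}{K}v(t)=m(\lambda)e^{\lambda t},\qquad \xi=m(\lambda)e^{\lambda\tau}.\tag{A.1}
$$

1) Let $B^2<4K$ and $\lambda=-B/2+j\omega$, where $j^2=-1$. Then $m(\lambda)=(-Q+2j\omega\Delta K)/(2KL)$. Taking imaginary parts in (A.1) shows that $v(t)=0$ exactly when $\cot\omega t=Q/(2\omega\Delta K)$. As $\tau$ is the first positive zero for $i=1$ and the last negative zero for $i=2$, we have $\omega\tau=-(-1)^i\varphi$. Substitution in $|\xi|=|m(\lambda)|e^{-B\tau/2}$ gives (8).

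2) Let $B^2=4K$, $\lambda=-B/2$ and $D:=2\Delta K-B\Delta B$. Then $m(\lambda)=-D/(BL)$ and $v(t)=(BDt/4-\Delta K)e^{\lambda t}/L$. From $v(\tau)=0$ we get $D\ne0$ and $\lambda\tau=-2\Delta K/D$. Substitution in (A.1) gives (9).

3) Let $B^2>4K$. Applying (A.1) to both eigenvalues and eliminating $\tau$ gives

$$
|\xi|^{\lambda_b-\lambda_a}=\frac{|m(\lambda_a)|^{\lambda_b}}{|m(\lambda_b)|^{\lambda_a}},
$$

which yields (10). ∎
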